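\documentclass[10pt]{article}

\usepackage[totalwidth=450pt,totalheight=640pt]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\FPT}{\textnormal{\textbf{FPT}}}
\newcommand{\W}[1]{\textnormal{\textbf{W}}[#1]}
\newcommand{\sas}{SAS$^+$}
\newcommand{\BP}{\textnormal{\textsc{Bounded \sas\ Planning}}}
\newcommand{\SP}{\textnormal{\textsc{Support-Bounded \sas\ Planning}}}
\newcommand{\iplan}{\mathbb{P}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\und}{\mathbf{u}}
\newcommand{\prd}{\mathrm{prod}}
\newcommand{\Need}{\mathrm{Need}}
\newcommand{\Rep}{\mathrm{Rep}}
\newcommand{\first}{\mathrm{first}}
\newcommand{\last}{\mathrm{last}}
\newcommand{\atick}{\mathit{tick}}
\newcommand{\astop}{\mathit{stop}}
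\newcommand{\aask}{\mathit{ask}}
\newcommand{\aans}{\mathit{ans}}

\title{Post-Unique Planning Revisited -- A Smaller Parameter\\ and Sharper Time Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
B\"ackstr\"om, Chen, Jonsson, Ordyniak and Szeider proved that post-unique
\sas\ planning is fixed-parameter tractable in the plan length $k$. Up to a
polynomial factor, the best time bound we know of is $2^{O(k)}k^k$. We show
that it suffices to bound the number $d$ of distinct actions in the plan,
whatever its length. The time is then $2^{O(d\log d)}$, and it drops to
$2^{O(d)}$ if either the number of preconditions or the number of effects per
action is bounded. For post-unique instances with $m$ actions and no further
restriction we obtain the bound $2^{O(k)}(\sqrt{k}\log k\log m)^k$, which is
$k^{k/2+o(k)}$ when $\log m=k^{o(1)}$. Assuming $\FPT\neq\W{1}$, and for
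computable savings in the exponent, we rule out time $2^{o(k\log k)}$ for
post-unique planning with unrestricted $m$, and time $2^{o(k)}$ for its unary
case. In this sense we determine the optimal exponent, up to a constant factor,
for all six NP-hard post-unique classes of B\"ackstr\"om and Nebel.
\end{abstract}

\section{Introduction}

\citet{BK91} introduced four restrictions on \sas\ planning, called P, U, B
and S, and \citet{BN95} studied the complexity of each combination of them.
\citet{By94} carried out a similar study of \textsc{Strips}, bounding the
numbers of preconditions and effects. \citet{BCJOS12} returned to both
classifications with the plan length $k$ as a parameter. They found that
planning is $\W{2}$-complete in general and $\W{1}$-complete for unary actions
(restriction U). Their main positive result, Theorem~5 of that paper, is that
planning is fixed-parameter tractable under restriction P, or
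\emph{post-uniqueness}, which allows each value of each variable to be produced
by at most one action. The proof analyses a partial-order planner and gives the
time bound $2^{O(k^2\log k)}$. Here and in the rest of the introduction we omit
factors polynomial in the instance size.

\citet{BJOS15} later gave a simpler algorithm. It inserts one forced action at
a time into a sequence and branches on the position, which takes time
$2^{O(k)}k^k$. They also showed that polynomial kernels are unlikely to exist.
Other parameters have been considered too: \citet{KPP13} classified the
combinations of nine parameters for \textsc{Strips}, and \citet{AB15} studied
plan cost. We know of no better time bound for post-unique planning, and of no
lower bound that matches this one.

We strengthen the tractability theorem in three ways. First, the plan need not
be short. Post-unique planning is fixed-parameter tractable in the number $d$
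of \emph{distinct} actions in the plan. We always have $d\le k$, and shortest
plans can be exponentially longer than $d$, already under restrictions P, U and
B \citep{BN95}. Tractability in $d$ persists when each value has a bounded
number of producers. \citet{BCJOS12} noted such a relaxation for the parameter
$k$, provided that the number of preconditions is also bounded. Second,
post-unique planning takes only $2^{O(d)}$ time if either one of Bylander's two
quantities is bounded, and in particular under restriction U. Third, every
post-unique instance with $m$ actions can be solved in time
$2^{O(k)}(\sqrt{k}\log k\log m)^k$. If $\log m=k^{o(1)}$, for example if $m$ is
polynomial in $k$, this is $k^{k/2+o(k)}$, roughly the square root of the
previous bound. The last two results rest on a structural fact about
post-unique instances: the possible action sets of irredundant plans with at
most $d$ distinct actions can be listed in time $2^{O(d)}(\log m)^d$, and in
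time $2^{O(d)}$ if preconditions or effects are bounded.

We also prove lower bounds. Such bounds have usually been based on the
Exponential Time Hypothesis, but two recent preprints report that it is false
\citep{Op26,An26}. We assume only $\FPT\ne\W{1}$ and, like \citet{Mo26},
require savings in the exponent to be computable. We then find that the optimal
dependence on $k$ is $2^{\Theta(k\log k)}$ for the classes P, PS, PB and PBS,
and $2^{\Theta(k)}$ for PU and PUB. Restriction U thus makes planning easier
even inside the fixed-parameter tractable region.

Sections~2 and~3 fix the terminology for parameterized complexity and for
planning. Section~4 contains the lower bounds and Section~5 the algorithms.
Section~6 assembles the classification, and Section~7 discusses what remains
open.

\section{Parameterized Complexity}

We assume the basic theory as presented by \citet{FG06}. A problem with
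instance size $N$ and parameter $k$ is \emph{fixed-parameter tractable} if some
algorithm decides it in time $f(k)N^{O(1)}$ with $f$ computable. These problems
form the class \FPT. It is contained in the class $\W{1}$, and the two coincide
if some $\W{1}$-hard problem is in \FPT.

A \emph{saving} is a computable, nondecreasing and unbounded function $\iota$
from the positive integers to the positive integers. When we exclude the time
bound $2^{o(g(k))}$, we mean that there is no saving $\iota$ for which the
problem can be solved in time $2^{g(k)/\iota(k)}N^{O(1)}$. All algorithms are
deterministic and all logarithms are binary. We write $O(f)^d$ for
$2^{O(d)}f^d$, and we use the standard estimate
\begin{equation}\label{eq:binom}
  \sum_{j=0}^{d}\binom{cd}{j}\le(\mathrm{e}c)^d
  \qquad\text{for integers } c,d\ge1 .
\end{equation}

\section{Planning Framework}

A \emph{\sas\ instance} $\iplan=\tuple{V,D,A,I,G}$ has a finite set $V$ of
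variables with a finite domain $D$. A \emph{state} $s$ gives each variable $v$
a value $s[v]\in D$, and a \emph{partial state} may also use the symbol $\und$
for ``undefined''. The initial state $I$ is a state and the goal $G$ is a
partial state. Every action $a\in A$ comes with two partial states, $\pre(a)$
and $\eff(a)$. If $\pre(a)[v]=x\ne\und$, then $a$ \emph{reads} $v$ and has the
\emph{precondition} $v=x$. If $\eff(a)[v]=x\neq\und$, then $a$ \emph{writes}
$v$, has the \emph{effect} $v=x$ and is a \emph{producer} of $v=x$.

The \emph{outcome} of an action sequence is the state in which each variable
has the value given to it by its last writer in the sequence, or its value in
$I$ if it has no writer. A sequence is \emph{valid} if the preconditions of
each action in it hold in the outcome of the part before that action. We
represent the goal by an extra action $a_G\notin A$ with $\pre(a_G)=G$ and no
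effects. A sequence $\omega$ over $A$ is a \emph{plan} if $\omega$ followed by
$a_G$ is valid. The \emph{support} of $\omega$ is the set of actions that occur
in it. We consider two problems.

\begin{quote}
\BP\\
\emph{Instance:} A \sas\ instance $\iplan$ and a positive integer $k$.\\
\emph{Parameter:} $k$.\\
\emph{Question:} Is there a plan for $\iplan$ with at most $k$ steps?
\end{quote}

\begin{quote}
\SP\\
\emph{Instance:} A \sas\ instance $\iplan$ and positive integers $k$ (in
binary) and $d$.\\
\emph{Parameter:} $d$.\\
\emph{Question:} Is there a plan for $\iplan$ with at most $k$ steps whose
support has at most $d$ elements?
\end{quote}

\noindent
The first problem is the case $d=k$ of the second. Algorithms for the second
therefore apply to the first, and lower bounds for the first apply to the
second. A set of restrictions in front of a problem name limits its instances.
The restrictions of \citet{BK91} are these.
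\begin{quote}
\begin{description}
\item[P:] No pair $v=x$ has more than one producer.
\item[U:] Every action writes exactly one variable.
\item[B:] The domain has two values.
\item[S:] For each variable, all actions that read it without writing it
require the same value.
\end{description}
\end{quote}
We put $m=|A|$ and assume $m\geq 2$. The largest number of preconditions of an
action in $A$ is $m_p$, and the largest number of effects is $m_e$. Neither
number restricts the goal. The symbol $\bot$ stands for a nonexistent action,
which occurs in no sequence.

For $T\subseteq A$, let $\omega|T$ be the sequence obtained from $\omega$ by
deleting all actions outside $T$. A plan $\omega$ is \emph{lean} if $\omega|T$
is not a plan for any proper subset $T$ of its support. Every plan has a lean
plan as a subsequence, so in both problems it suffices to look for lean plans.

\section{Hardness Results}

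Both reductions start from a problem that \citet{Pi03} proved to be
$\W{1}$-complete.

\begin{quote}
\textsc{Partitioned Clique}\\
\emph{Instance:} A graph whose vertices are divided into $\ell$ classes of $n$
vertices each.\\
\emph{Parameter:} $\ell$.\\
\emph{Question:} Is there a clique with one vertex in each class?
\end{quote}

\noindent
We may assume $\ell\ge2$ and $n\ge5$. The plan length will be allowed to grow
about logarithmically with $n$. This way of obtaining time bounds from
$\FPT\neq\W{1}$ goes back to \citet{CJ03} and is developed by \citet{Mo26}.
Permutations are used to carry information in the reductions of \citet{LMS18}
and of Molter. The difficulty here is to make a post-unique instance read a
permutation with only a constant number of steps per entry.

Fix $w\ge3$. A \emph{permutation system} has $R$ \emph{rows} and a set of
constraints. An \emph{assignment} gives each row $i$ a permutation $\pi_i$ of
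$\{1,\dots,w\}$. A constraint $C$ consists of $\rho_C\geq 1$ distinct rows and
a table that marks each of the $(w!)^{\rho_C}$ tuples of permutations as
allowed or forbidden.

\begin{lemma}\label{lem:sim}
Given a permutation system with at least one constraint, one can construct a
\sas\ instance with $m_p=w+1$ that satisfies P, B and S, in time polynomial in
$R$ and the size of the tables. If the system is unsatisfiable, the instance
has no plan. Otherwise it has a plan of length
\[
  Rw+\binom{w}{2}+(w-1)+2(w-1)\sum_C\rho_C .
\]
\end{lemma}

\begin{proof}
We describe the instance by \emph{rules}. Regard every sequence as starting
with a marker $a_I$ and ending with $a_G$. The rule $\tuple{c,b,a}$, where
$b\notin\{a,c\}$, demands that whenever an occurrence of $c$ precedes an
occurrence of $a$, there is an occurrence of $b$ between them. For $b=\bot$
this means that $c$ never precedes $a$.

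Each rule is implemented by a binary variable $z$ of its own. Action $a$ has
the precondition $z=1$, and $b$ has the effect $z=1$ unless $b=\bot$. If
$c=a_I$, then $I[z]=0$. Otherwise $I[z]=1$ and $c$ has the effect $z=0$. The
plans are exactly the sequences that obey all rules. Restrictions P and B hold
by construction, and S holds because all preconditions ask for the value $1$.

For a constraint $C$ on rows $i_1,\dots,i_\rho$, the \emph{transcript} of a
tuple of permutations is the sequence
\[
  \pi_{i_1}(1),\dots,\pi_{i_\rho}(1),\;
  \pi_{i_1}(2),\dots,\pi_{i_\rho}(2),\;\dots,\;
  \pi_{i_1}(w-1),\dots,\pi_{i_\rho}(w-1).
\]
It determines the tuple. If $\sigma$ is a proper prefix of a transcript, the
next entry is $\pi_i(g)$ for a row $i=i(\sigma)$ and a number $g=g(\sigma)$
that depend only on $C$ and the length of $\sigma$. Let $J(\sigma)$ be the set
of values that $\sigma$ has not yet listed for this row.

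There are actions $p_{i,j}$ for every row $i$ and $1\le j\le w$, and actions
$\atick_g$ and $\astop_g$ for $1\le g<w$. For every constraint $C$ there is an
action $\aask_{C,\sigma}$ for each proper prefix $\sigma$ of a transcript,
including the empty prefix $\varepsilon$, and an action $\aans_{C,\sigma}$ for
each nonempty prefix. As an exception, we put $\aans_{C,\sigma}=\bot$ if
$\sigma$ is the whole transcript of a forbidden tuple. The rules are:
\begin{enumerate}
\item $\tuple{a_I,p_{i,j},a_G}$ for all $i,j$, and
  $\tuple{a_I,\aask_{C,\varepsilon},a_G}$ for all $C$;
\item $\tuple{p_{i,j},\atick_1,p_{i,j'}}$ for all $i$ and $j\ne j'$, and
  $\tuple{\atick_h,\atick_{h+1},\atick_h}$ for $1\le h\le w-2$;
\item $\tuple{\astop_g,\bot,\atick_{w-g}}$ for $1\le g<w$;
\item $\tuple{a_I,\astop_{g(\sigma)},\aask_{C,\sigma}}$ and
  $\tuple{p_{i(\sigma),j},\aans_{C,\sigma j},\aask_{C,\sigma}}$ for all $C$,
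  proper prefixes $\sigma$ and $j\in J(\sigma)$;
\item $\tuple{\aans_{C,\sigma},\aask_{C,\sigma},a_G}$ for all $C$ and nonempty
  proper prefixes $\sigma$.
\end{enumerate}
Every proper prefix has at least two one-step extensions, so $C$ has fewer than
$2(w!)^{\rho_C}$ prefixes and the construction is polynomial. The actions
$\aask_{C,\varepsilon}$ have $w+1$ preconditions and no action has more.

Suppose there is a plan. All $p_{i,j}$ occur in it by rule~1. Let $\pi_i$ list
the indices $j$ in the order in which the actions $p_{i,j}$ first occur. We
claim that every occurrence of $\astop_g$ is preceded by $p_{i,\pi_i(g)}$, for
every row $i$. Otherwise at least $w-g+1$ different actions of row $i$ come
after it. By rule~2 and induction on $h$, the action $\atick_h$ then occurs at
least $w-g+1-h$ times after it, for $1\le h\le w-g$. The case $h=w-g$
contradicts rule~3.

Now fix $C$ and let $\tau$ be its transcript under this assignment. Suppose
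that $\aask_{C,\sigma}$ occurs, where $\sigma j$ is a prefix of $\tau$. By
rule~4 and the claim, it is preceded by $p_{i(\sigma),j}$, and hence
$\aans_{C,\sigma j}$ occurs. If $\sigma j\ne\tau$, then $\aask_{C,\sigma j}$
occurs by rule~5. Since $\aask_{C,\varepsilon}$ occurs, so does
$\aans_{C,\tau}$. Thus $\aans_{C,\tau}\neq\bot$, and the assignment satisfies
$C$.

Conversely, take a satisfying assignment. We build a plan in rounds
$g=1,\dots,w$. Round $g$ starts with $p_{i,\pi_i(g)}$ for all rows $i$, and
round $w$ contains nothing else. For $g<w$ the round continues with
$\atick_1,\dots,\atick_{w-g},\astop_g$. Then, for every $C$ and every prefix
$\sigma j$ of its transcript with $g(\sigma)=g$, in order of length, we append
$\aans_{C,\sigma j}$ followed by $\aask_{C,\sigma}$.

This sequence has the stated length, and it obeys rules~1 and~5. The actions of
a row lie in different rounds and are separated by $\atick_1$. The action
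$\atick_h$ occurs in rounds $1,\dots,w-h$, and in all but the last of these it
is followed by $\atick_{h+1}$. This gives rules~2 and~3. Finally, an occurrence
of $\aask_{C,\sigma}$ comes after $\astop_{g(\sigma)}$, and it is preceded by
$p_{i(\sigma),j}$ for only one $j\in J(\sigma)$, namely the next entry of the
transcript. This gives rule~4.
\end{proof}

\begin{theorem}\label{th:pbs}
Let $\xi$ be any one of the quantities $k$, $m_p+1$ and $\lceil\log m\rceil$,
and let $\iota$ be a saving. Unless $\FPT=\W{1}$, no algorithm solves
$\{P,B,S\}$-\BP\ in time $2^{O(k)}\xi^{k/\iota(\xi)}N^{O(1)}$.
\end{theorem}

\begin{proof}
Given an instance of \textsc{Partitioned Clique}, let $w$ be the least integer
with $(w!)^w\ge n$. Then $w\geq3$ and
$(w!)^w\le((w-1)!)^{4(w-1)}<n^4$, so $w^2\log w=O(\log n)$. Give each vertex
class $w$ rows, and fix a surjection from the $(w!)^w$ assignments to these
rows onto the class. For each pair of classes, put a constraint on their $2w$
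rows that allows the tuples representing adjacent vertices. The system is
satisfiable exactly if the clique exists, and each table has at most $n^8$
entries.

Lemma~\ref{lem:sim} gives, in polynomial time, an equivalent planning instance
with $w\le k=O(\ell^2w^2)$, with $m_p=w+1$ and with
$(w!)^{2w}/2\le m=O(\ell^2(w!)^{2w})$. For all three choices of $\xi$ we thus
have $w\le\xi\le(\ell w)^{O(1)}$. The logarithm of
$2^{O(k)}\xi^{k/\iota(\xi)}$ is therefore
\[
  O\!\left(\frac{\ell^3w^2\log w}{\min\{\log w,\iota(w)\}}\right)
  =O\!\left(\frac{\ell^3\log n}{\min\{\log w,\iota(w)\}}\right).
\]
If the denominator is at least $\ell^3$, the assumed algorithm runs in
polynomial time, with a degree independent of $\ell$. Otherwise $w$, and with
it $n$, is bounded by a computable function of $\ell$, and we use exhaustive
search. Hence \textsc{Partitioned Clique} is in \FPT.
\end{proof}

Under restriction U we can still make a plan read one bit in a constant number
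of steps.

\begin{theorem}\label{th:pub}
Let $\iota$ be a saving. Unless $\FPT=\W{1}$, no algorithm solves
$\{P,U,B\}$-\BP\ in time $2^{k/\iota(k)}N^{O(1)}$, even for $m_p\le3$.
\end{theorem}

\begin{proof}
Given an instance of \textsc{Partitioned Clique}, give each class
$h=\lceil\log n\rceil$ bits and fix a surjection from their assignments onto
the class. For each pair $C$ of classes, list its $2h$ bits in some order. A
binary string of length $2h$ is \emph{allowed} for $C$ if it represents two
adjacent vertices.

All planning variables are binary and initially $0$. To \emph{set} a variable
is to write $1$ to it, and to \emph{reset} it is to write $0$. There is a
variable $f_{i,\beta}$ for every bit $i$ and $\beta\in\{0,1\}$. For every pair
$C$, which we omit from the notation, there are variables $x_\sigma$ for all
binary strings $\sigma$ of length at most $2h$, and $y_\sigma,z_\sigma$ for the
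nonempty ones. Put $\bar\beta=1-\beta$. The actions are:
\begin{enumerate}
\item Set $f_{i,\beta}$, with precondition $f_{i,\bar\beta}=0$.
\item Set $z_\sigma$, with no precondition.
\item Reset $z_\sigma$, with precondition $x_\sigma=1$.
\item Set $y_{\sigma\beta}$, with preconditions $z_{\sigma\beta}=1$ and
  $z_{\sigma\bar\beta}=0$.
\item Set $x_\sigma$. If $|\sigma|<2h$, this requires
  $y_{\sigma0}=y_{\sigma1}=1$. If $\sigma$ ends in $\beta$, it requires
  $f_{i,\beta}=1$, where $i$ is bit number $|\sigma|$ of $C$. The action is
  omitted if $|\sigma|=2h$ and $\sigma$ is not allowed.
\end{enumerate}
The goal is $x_\varepsilon=1$ for every $C$. The instance satisfies P, U and B,
has $m_p\le3$ and is computable in polynomial time. Let
$k=\ell h+\binom{\ell}{2}(12h+1)$.

Suppose a plan sets $x_\sigma$, where $|\sigma|<2h$. Then it sets both
$y_{\sigma0}$ and $y_{\sigma1}$, say $y_{\sigma\beta}$ first. In between it
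must reset $z_{\sigma\beta}$, so it also sets $x_{\sigma\beta}$. For every $C$
there is thus an allowed string such that $x_\sigma$ is set for all its
prefixes $\sigma$, and the corresponding variables $f_{i,\beta}$ are then set
as well. A plan cannot set both $f_{i,0}$ and $f_{i,1}$. The strings therefore
agree on common bits, and they describe a clique.

Conversely, given a clique, set the $\ell h$ variables $f_{i,\beta}$ of an
encoding of it. For every $C$, set $x_\sigma$ for its full string $\sigma$.
Then go from $x_{\sigma\beta}$ to $x_\sigma$ repeatedly by six steps: set
$z_{\sigma\beta}$, set $y_{\sigma\beta}$, reset $z_{\sigma\beta}$, set
$z_{\sigma\bar\beta}$, set $y_{\sigma\bar\beta}$, set $x_\sigma$. This is a
plan of length $k$.

We have $\log n\le k=O(\ell^2\log n)$. If $\iota(k)\ge\ell^2$, the assumed
algorithm runs in polynomial time. Otherwise $k$, and with it $n$, is bounded
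by a computable function of $\ell$.
\end{proof}

\section{Membership Results}

Our algorithms first choose the support of the plan and then arrange its
actions. We treat the second task by search in a state space
(Sec.~\ref{sec:states}), the first by a listing procedure
(Sec.~\ref{sec:supports}), and then speed up the second for short plans
(Sec.~\ref{sec:bidir}). Throughout, let
\[
  \mu=\min\{d,\;m_p+1,\;m_e+1\}
  \qquad\text{and}\qquad
  \lambda=\min\{\mu,\;\lceil\log(m+1)\rceil\}.
\]

\subsection{State-space Search}\label{sec:states}

The \emph{recency order} of a sequence lists its support in the order of last
occurrences. It determines the outcome, so the sequences over a set of at most
$d$ actions have at most $(d+1)^d$ outcomes. The next proof uses a second
count. It is a form of the known fact that a vertex of a Minkowski sum of
simplices determines its summands \citep[see, e.g.,][]{BBM19}.

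\begin{lemma}\label{lem:given}
Given any \sas\ instance and a set $T$ of at most $d$ actions, one can find a
shortest plan with support $T$, or report that there is none, in time
$O(\mu)^dN^{O(1)}$.
\end{lemma}

\begin{proof}
Let $V'$ consist of the variables that are read by some action in $T$ and
written by some action in $T$. Then $|V'|\le d\min\{m_p,m_e\}$. We first count
the restrictions to $V'$ of outcomes of sequences over $T$.

Regard $I$ as an action at position $0$ that writes every variable. For a
sequence over $T$, let $\varphi(v)\in T\cup\{I\}$ be the last writer of
$v\in V'$. We claim that the numbers $|\varphi^{-1}(a)|$, for $a\in
T\cup\{I\}$, determine $\varphi$. Let $t(a)$ be the position of the last
occurrence of $a$, or $-1$ if there is none. Then $\varphi(v)$ is the unique
maximizer of $t$ among the writers of $v$ in $T\cup\{I\}$. If another sequence
gives a map $\varphi'$ with the same numbers, then
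$\sum_vt(\varphi'(v))=\sum_vt(\varphi(v))$, while
$t(\varphi'(v))\le t(\varphi(v))$ for each $v$. Hence $\varphi'=\varphi$. The
number of restricted outcomes is thus at most
\[
  \min\Bigl\{(d+1)^d,\ \binom{|V'|+d}{d}\Bigr\}=O(\mu)^d .
\]

Reject if some goal condition is false in $I$ and its variable has no writer in
$T$. Otherwise search a graph whose nodes are pairs $\tuple{s,F}$, where $s$ is
a restricted outcome and $F\subseteq T$ is a set of \emph{retired} actions. The
start node consists of the restriction of $I$ and the empty set. An arc applies
an action $a\in T\setminus F$ whose preconditions hold. This can be tested,
since a variable outside $V'$ that $a$ reads keeps its initial value. The arc
may also retire $a$, provided that $\eff(a)[v]=G[v]$ for every goal variable
$v$ whose only writer in $T\setminus F$ is $a$.

On a path that reaches $F=T$, each action is retired at its last occurrence.
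The proviso then says that the last writer of each goal variable writes the
goal value. These paths therefore correspond exactly to the plans with support
$T$. Breadth-first search finds a shortest one and visits $O(\mu)^d$ nodes.
\end{proof}

This already gives tractability in $d$, under a weaker restriction than P.

\begin{theorem}\label{th:r}
If every pair $v=x$ has at most $r\geq1$ producers, then \SP\ can be solved in
time $r^d(d+1)^{O(d^2)}N^{O(1)}$.
\end{theorem}

\begin{proof}
Let $\omega$ be a lean plan whose support $T^*$ has at most $d$ elements, and
let $T\subsetneq T^*$. As $\omega|T$ is not a plan, some occurrence of an
action $a\in T\cup\{a_G\}$ has a precondition that fails in the outcome $s$ of
the preceding part of $\omega|T$. Let $v=x$ be \emph{any} precondition of $a$
that fails in $s$. It holds at the same occurrence in $\omega$. So $v$ has an
earlier writer in $\omega$, the last such writer produces $v=x$, and this
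writer is not in $T$.

Now build a search tree of depth $d$ with root $T=\varnothing$. At a node $T$,
consider every outcome $s$ of a sequence over $T$ and every
$a\in T\cup\{a_G\}$. Take the first precondition of $a$ that fails in $s$, if
there is one, and create a child $T\cup\{b\}$ for each of its producers
$b\notin T$. A node has at most $r(d+1)^{d+1}$ children, and $T^*$ appears in
the tree by the previous paragraph. Apply Lemma~\ref{lem:given} at every node.
\end{proof}

\subsection{Listing the Supports}\label{sec:supports}

Assume P from now on. Let $\prd(v,x)$ be the producer of $v=x$, or $\bot$ if
there is none. As in the algorithms of \citet{BCJOS12,BJOS15}, we use that a
missing value forces one particular action into the plan. For
$a\in A\cup\{a_G\}$ and $c\in A$ define
\begin{align*}
  \Need(a)&=\{\prd(v,x)\mid \pre(a)[v]=x\notin\{\und,I[v]\}\},\\
  \Rep(c,a)&=\{\prd(v,I[v])\mid \pre(a)[v]=I[v]
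     \text{ and }\eff(c)[v]\notin\{\und,I[v]\}\}.
\end{align*}
The second set contains the actions that repair initial values which $c$
destroys and $a$ requires.

Fix a plan $\omega$ with support $T^*$, followed by $a_G$. Let $\first(a)$ and
$\last(a)$ be the positions of the first and last occurrence of $a$, and write
$c\lhd a$ if $\first(c)<\last(a)$. Call a set $T\subseteq T^*$ \emph{closed}
if, for all $a\in T\cup\{a_G\}$, it contains $\Need(a)$ and it contains
$\Rep(c,a)$ for every $c\in T$ with $c\lhd a$. Since $\omega$ is a plan, $T^*$
is closed.

\begin{lemma}\label{lem:closed}
If $T$ is closed, then $\omega|T$ is a plan.
\end{lemma}

\begin{proof}
Take an occurrence of $a\in T\cup\{a_G\}$ and a precondition $v=x$ of $a$. If
$x=I[v]$ and no action of $T$ writes $v$ earlier, the precondition holds in
$\omega|T$. In every other case $v$ has an earlier writer in $\omega$, and the
last one is $b=\prd(v,x)$. It suffices to show $b\in T$. If $x\ne I[v]$, then
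$b\in\Need(a)$. If $x=I[v]$, let $c\in T$ be an earlier writer of $v$. Then
$c\lhd a$, and either $c=b$ or $b\in\Rep(c,a)$.
\end{proof}

To find the support of a lean plan it is thus enough to find a closed set.
Guessing which pairs $(c,a)$ contribute new actions would cost about $d^2$
choices per action. We reduce this to $O(\log m)$ by guessing in advance a few
actions that tell us in which order to try the pairs. They come from the
following greedy argument. A closely related device is used by \citet{Ta26},
following Tandon, to thin out precedence constraints on a known set of
elements.

\begin{lemma}\label{lem:pivots}
Let $Y$ be a finite linearly ordered set, let $X$ have $n$ elements, let
$Q(y)\subseteq X$ for $y\in Y$, and let $L\ge1$ be an integer. There are
\emph{pivots} $y_1<\dots<y_g$ in $Y$, where $g\le n/(L+1)$, with the following
property. Let the \emph{rank} $\alpha(x)$ be the least $i$ with $x\in Q(y_i)$,
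or $\infty$ if there is none, and let $\nu(y)$ be the number of pivots
$y_i\le y$. Then, for every $y$, at most $L$ elements of $Q(y)$ have rank
greater than $\nu(y)$.
\end{lemma}

\begin{proof}
Go through $Y$ in increasing order. Make $y$ a pivot if more than $L$ elements
of $Q(y)$ lie in none of the sets of the earlier pivots. Each pivot covers at
least $L+1$ new elements of $X$.
\end{proof}

Since the support is unknown, the ranks will have to be computed without it. We
do this by random separation \citep{CCC06}, made deterministic by the following
result of \citet{NSS95}.

\begin{proposition}\label{pr:univ}
For an $n$-element set $\Omega$ and an integer $t\geq 1$, one can list in time
$2^{O(t)}n^{O(1)}$ a family of subsets of $\Omega$ with this property: for all
disjoint $W,W'\subseteq\Omega$ with $|W|+|W'|\le t$, some member of the family
contains $W$ and is disjoint from $W'$.
\end{proposition}

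\begin{theorem}\label{th:supports}
Given an instance satisfying P and an integer $d\geq1$, one can list in time
$O(\lambda)^dN^{O(1)}$ a family of sets of at most $d$ actions that includes
the support of every lean plan with at most $d$ distinct actions.
\end{theorem}

\begin{proof}
Fix such a plan $\omega$, with support $T^*$. We describe a polynomial-time
procedure that asks yes/no questions about $T^*$. Given the true answers, it
outputs $T^*$ after $O(\lambda d)$ questions, at most $d$ of which are answered
yes. We run it on all answer strings with these bounds, and by
\eqref{eq:binom} there are $O(\lambda)^d$ of them. A run is discarded if it
uses up its answers, selects $\bot$ or selects more than $d$ actions.

The procedure maintains a set $T$, initially $\Need(a_G)$, and processes each
member of $T$ once. To process $x$, it first adds $\Need(x)\cup\Rep(x,a_G)$ to
$T$. Let $T_0$ be the resulting set. It then makes two \emph{scans}, one
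through the pairs $(c,x)$ with $c\in T_0$ and one through the pairs $(x,a)$
with $a\in T_0$. We shall design the scans so that, with true answers,
\begin{itemize}
\item[$(*)$] a scan adds only members of $T^*$, and afterwards $T$ contains
$\Rep(c,a)$ for each of its pairs with $c\lhd a$.
\end{itemize}
Then $T\subseteq T^*$ throughout, because $T^*$ is closed and $x\lhd a_G$.
Every pair of actions in the final set $T$ belongs to a scan of whichever of
them is processed last. Hence the final $T$ is closed, and $T=T^*$ by
Lemma~\ref{lem:closed} and leanness.

\smallskip\noindent
\emph{Case 1: $\lambda=\min\{m_p,m_e\}+1$.} For each pair $(c,a)$ and each
$b\in\Rep(c,a)$ that has not been asked about before, the scan asks whether
$b\in T^*$, and adds $b$ if so. This gives $(*)$. Every such $b$ equals
$\prd(v,I[v])$ for a variable $v$ that is both read and written by actions in
$T^*$. There are thus at most $\lambda d$ questions in total, and at most $d$
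answers are yes.

\smallskip\noindent
\emph{Case 2: $\lambda=\min\{d,\lceil\log(m+1)\rceil\}$.} Call a pair
$(c,a)\in T^*\times T^*$ \emph{blocked} if $\Rep(c,a)\not\subseteq T^*$. Since
$T^*$ is closed,
\begin{equation}\label{eq:blocked}
  \last(a)\le\first(c)\qquad\text{for every blocked pair }(c,a).
\end{equation}
A scan skips a pair if $\Rep(c,a)\subseteq T$. Otherwise it asks whether
$\Rep(c,a)\subseteq T^*$, and adds this set to $T$ if so. The scan stops after
$\lambda+1$ answers no. Each yes enlarges $T$, and there are at most $2d$
scans. So there are at most $d$ answers yes and at most $2d(\lambda+1)$ answers
no. To obtain $(*)$, we must order each scan so that at most $\lambda$ blocked
pairs come before any pair with $c\lhd a$.

Apply Lemma~\ref{lem:pivots} with $X=Y=T^*$ and $L=\lambda$, where $Y$ is
ordered by decreasing $\last(a)$ and $Q(a)=\{c\mid(c,a)\text{ is blocked}\}$.
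Call the pivots $a_1,a_2,\dots$ and the rank function $\alpha$. Scan the pairs
$(c,x)$ by nonincreasing $\alpha(c)$. If $\alpha(c)=i\le\nu(x)$, then
\eqref{eq:blocked} gives $\first(c)\ge\last(a_i)\ge\last(x)$. Hence every $c$
with $c\lhd x$ has rank greater than $\nu(x)$, and so does every action scanned
before it. At most $\lambda$ of these lie in $Q(x)$, as required.

For the other scan, apply the lemma with $Y$ ordered by increasing $\first(c)$
and with the sets $Q'(c)=\{a\mid(c,a)\text{ is blocked}\}$. This gives pivots
$c_1,c_2,\dots$ and functions $\alpha'$ and $\nu'$. Scan the pairs $(x,a)$ by
nonincreasing $\alpha'(a)$. If $\alpha'(a)=i\le\nu'(x)$, then
$\last(a)\le\first(c_i)\le\first(x)$, so $x\lhd a$ fails. We conclude as
before.

It remains to supply the procedure with the ranks. For each $c\in T^*$ with
finite rank $\alpha(c)$, pick an element of
$\Rep(c,a_{\alpha(c)})\setminus T^*$. For each $a\in T^*$ with finite rank
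$\alpha'(a)$, pick an element of $\Rep(c_{\alpha'(a)},a)\setminus T^*$. Let
$Z\subseteq A\cup\{\bot\}$ be any set that contains these at most $2d$ elements
and is disjoint from $T^*$. Then, for all $c,a\in T^*$,
\[
  \alpha(c)=\min\{i\mid\Rep(c,a_i)\cap Z\ne\varnothing\},\qquad
  \alpha'(a)=\min\{i\mid\Rep(c_i,a)\cap Z\ne\varnothing\},
\]
where $\min\varnothing=\infty$. The procedure computes ranks by these formulas,
for which it needs only $Z$ and the two lists of pivots. We try every $Z$ from
Proposition~\ref{pr:univ} with $t=3d$, and every pair of lists of at most
$\lfloor d/(\lambda+1)\rfloor$ actions. There are at most
$(m+1)^{\lfloor d/(\lambda+1)\rfloor}\le2^d$ choices for each list, since the
exponent is $0$ if $\lambda=d$ and $m+1\le 2^\lambda$ otherwise. This
multiplies the time by $2^{O(d)}N^{O(1)}$.
\end{proof}

\begin{theorem}\label{th:main}
$\{P\}$-\SP\ can be solved in time $O(\lambda\mu)^dN^{O(1)}$. This is at most
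$O(d^2)^dN^{O(1)}$, and it is $2^{O(d)}N^{O(1)}$ if $m_p$ or $m_e$ is bounded
by a constant.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:given} to each set listed by Theorem~\ref{th:supports},
and accept if a plan of length at most $k$ is found.
\end{proof}

The logarithm in Theorem~\ref{th:supports} cannot be replaced by a constant,
even for instances with polynomially many actions. No complexity assumption is
needed for this.

\begin{proposition}\label{pr:many}
For infinitely many $d$ there is an instance with $m=O(d^2)$ that satisfies P,
B and S and whose lean plans of length at most $d$ have $(\log m)^{\Omega(d)}$
different supports.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:sim} to $R=w!$ rows, each with one constraint of its own
that allows all permutations. Let $d=4Rw$. Then $m=O(R^2)$ and
$\log m=O(w\log w)$. For each of the $(w!)^R=w^{\Omega(d)}$ assignments, take
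the plan from that proof, which has length at most $d$, and reduce it to a lean
plan. For each row, the original plan contains exactly one action
$\aans_{C,\tau}$ with $\tau$ a whole transcript. The proof shows that every
plan contains at least one. These actions thus survive in the lean plan, and
they determine the assignment.
\end{proof}

\subsection{Bidirectional Search}\label{sec:bidir}

If $m_p$ and $m_e$ are both large, Lemma~\ref{lem:given} is no faster than
trying all sequences of length $k$. We improve on this by meeting in the middle
\citep{HS74}. The second half of a plan specifies only a partial state, so the
halves cannot be matched by simply looking up a state. Under restriction P,
however, a partial state translates into precedence constraints on the recency
order of the first half. We need a data structure for such queries.

The last two steps of the next proof adapt ideas that \citet{Ta26} uses for
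vertex-ordering problems and credits to Tandon. These are the thinning of
precedence constraints, and the use of a maximum spanning tree with common
prefix lengths as weights.

\begin{lemma}\label{lem:query}
Let $\mathcal{F}$ be a set of linear orders of a set $X$ with $n\ge2$ elements.
After preprocessing in time $O(n\log n)^n$, one can decide for any digraph $H$
on $X$, in time $O(\log^2n)^n$, whether $\mathcal{F}$ contains a topological
order of $H$.
\end{lemma}

\begin{proof}
Let $h=\lceil\log n\rceil$. Represent an order by the map
$\pi\colon X\to\{0,1\}^h$ that gives the positions $0,\dots,n-1$ in binary. The
\emph{split} of a pair $(x,y)$ of distinct elements is $(j,\beta)$, where $j$
is the length of the longest common prefix of $\pi(x)$ and $\pi(y)$, and
$\beta$ is bit $j+1$ of $\pi(x)$.

\smallskip\noindent
\emph{Preprocessing.} A \emph{pattern} gives each $x\in X$ either a binary
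string of length at most $h$ or a \emph{pointer} $(y,j,\beta)$, where $y\in X$,
$0\le j<h$ and $\beta\in\{0,1\}$. The pointers must not form a cycle. An order
$\pi$ \emph{matches} the pattern if every string is a prefix of the
corresponding $\pi(x)$, and $(x,y)$ has split $(j,\beta)$ whenever $x$ has the
pointer $(y,j,\beta)$. There are at most $(2^{h+1}+2nh)^n=O(n\log n)^n$
patterns. For each of them we store one matching member of $\mathcal{F}$, if
there is one. The entries are computed by the following recursion, each only
once.
\begin{enumerate}
\item If some string is shorter than $h$, use the two patterns that extend it
by one bit.
\item Otherwise, if there is a pointer, then some $x$ has a pointer
$(y,j,\beta)$ to an element $y$ that has a string of length $h$. If bit $j+1$
of this string is $\beta$, nothing matches. If not, replace the pointer of $x$
by the first $j$ bits of this string followed by $\beta$. The new pattern is
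matched by the same orders.
\item Otherwise the pattern specifies a single map, which we look up in
$\mathcal{F}$.
\end{enumerate}
The recursion terminates, since each step removes a pointer or lengthens a
string.

\smallskip\noindent
\emph{Thinning the query.} Let $\pi\in\mathcal{F}$ be a topological order of
$H$. Apply Lemma~\ref{lem:pivots} with $Y=X$ ordered by $\pi$, with $L=h$, and
with $Q(y)$ the set of in-neighbours of $y$. Let $\kappa(y)$ be the least
$i\ge0$ such that at most $h$ elements of $Q(y)$ have rank greater than $i$.
Then $\kappa(y)\le\nu(y)$. Define an undirected graph $K$ on $X$, omitting
loops, by joining
\begin{itemize}
\item consecutive pivots,
\item each $x$ of finite rank to $y_{\alpha(x)}$,
\item each $y$ with $\kappa(y)\geq1$ to $y_{\kappa(y)}$, and
\item each $y$ to all $x\in Q(y)$ with $\alpha(x)>\kappa(y)$.
\end{itemize}
This graph has at most $(h+3)n$ edges, and it is determined by $H$ and the list
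of pivots. If an arc $(x,y)$ of $H$ is not an edge of $K$, then
$\alpha(x)\le\kappa(y)$ and
\[
  \pi(x)<\pi(y_{\alpha(x)})\le\dots\le\pi(y_{\kappa(y)})\le\pi(y).
\]
Each step of this chain is an equality or an edge of $K$. Hence every order
that agrees with $\pi$ on the edges of $K$ is a topological order of $H$.

\smallskip\noindent
\emph{Choosing a pattern.} Weight each edge $xy$ of $K$ by the length of the
longest common prefix of $\pi(x)$ and $\pi(y)$. Take a spanning forest of
maximum weight and root its trees. Give the roots the empty string, and give
every other element a pointer to its parent, labelled with their split under
$\pi$. Then $\pi$ matches this pattern, so some matching
$\pi'\in\mathcal{F}$ is stored for it.

Let $xy$ be an edge of $K$ of weight $j$. By maximality, all edges on the
forest path from $x$ to $y$ have weight at least $j$. So $\pi'(x)$ and
$\pi'(y)$ share their first $j$ bits. Under both orders, bit $j+1$ is the same
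at the two ends of a path edge of weight greater than $j$, and it is prescribed
by the pattern at both ends of a path edge of weight $j$. There is an edge of
the second kind, because $\pi(x)$ and $\pi(y)$ differ in this bit. Thus $\pi$
and $\pi'$ have the same bit $j+1$ at every vertex of the path, and they order
$x$ and $y$ in the same way. It follows that $\pi'$ is a topological order of
$H$.

To answer a query, we try all lists of at most $n/(h+1)$ pivots. There are at
most $(n+1)^{n/(h+1)}\le2^n$ of them, and we skip those for which some
$\kappa(y)$ is undefined. For each list we build $K$ and try all patterns that
use only empty strings and pointers along edges of $K$. By the inequality of
arithmetic and geometric means, their number is at most
\[
  \prod_{x\in X}\bigl(1+2h\deg_K(x)\bigr)\le\bigl(1+4h(h+3)\bigr)^n .
\]
We test each stored order against $H$ and answer yes if one of them is
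topological. A positive answer is always correct, and we have shown that it is
given whenever $\pi$ exists.
\end{proof}

\begin{theorem}\label{th:sqrt}
For $k\ge2$, $\{P\}$-\BP\ can be solved in time
\[
  O\bigl(\sqrt{k}\,\log k\,\log m\bigr)^k\,N^{O(1)}.
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{th:supports} with $d=k$, it suffices to decide in time
$O(\sqrt k\log k)^kN^{O(1)}$ whether there is a plan of length at most $k$ over
a given set $T$ of at most $k$ actions. Such a plan is a concatenation
$\omega_1\omega_2$ with $|\omega_1|\le\lceil k/2\rceil$ and
$|\omega_2|\le\lfloor k/2\rfloor$. We try each of the at most $2^k$ choices
$X\subseteq T$ for the support of $\omega_1$, where $|X|\le\lceil k/2\rceil$.

List all valid sequences with support $X$ and length at most
$\lceil k/2\rceil$. Let $\mathcal{F}$ be the set of their recency orders, and
preprocess it by Lemma~\ref{lem:query}. If $|X|\le1$, no data structure is
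needed.

Next consider each sequence $\omega_2$ over $T$ of length at most
$\lfloor k/2\rfloor$, followed by $a_G$. A precondition on a variable that is
written earlier in $\omega_2$ holds or fails independently of $\omega_1$, and
we discard $\omega_2$ if one fails. Every other precondition $v=x$ must hold in
the outcome of $\omega_1$. Let $b=\prd(v,x)$. By restriction P there are two
cases.
\begin{itemize}
\item If $b\notin X$, then $v=x$ holds exactly if $I[v]=x$ and no action in $X$
writes $v$. We discard $\omega_2$ if this is not so.
\item If $b\in X$, then $v=x$ holds exactly if every other writer $c\in X$ of
$v$ precedes $b$ in the recency order. We put all these arcs $(c,b)$ into a
digraph $H$.
\end{itemize}
A sequence $\omega_2$ that has not been discarded completes one of the listed
sequences to a plan if and only if $\mathcal{F}$ contains a topological order
of $H$. One query decides this.

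Apart from polynomial factors, the time for each $X$ is
\[
  O(k\log k)^{\lceil k/2\rceil}
  +(k+1)^{\lfloor k/2\rfloor}\,O(\log^2k)^{\lceil k/2\rceil}
  =O(\sqrt k\log k)^k .\qedhere
\]
\end{proof}

\section{Summary of Results}

Table~\ref{tab:results} covers all combinations of restrictions that include P.
\citet{BCJOS12} showed that every other combination is $\W{1}$-hard. In the
first two rows, the upper bounds follow from Theorem~\ref{th:main}, since U
means $m_e=1$. They hold for plans of any length, and also with $k$ in place of
$d$. The lower bounds follow from Theorems~\ref{th:pbs} and~\ref{th:pub}. The
last row is the known result for \BP\ \citep{BN95}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|l|}\hline
Restrictions & Earlier bound & Bound in $d\leq k$ & Excluded if $\FPT\ne\W{1}$\\
\hline
P, PS, PB, PBS & $2^{O(k)}k^k$ & $2^{O(d\log d)}$ & $2^{o(k\log k)}$\\ \hline
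PU, PUB & $2^{O(k)}k^k$ & $2^{O(d)}$ & $2^{o(k)}$\\ \hline
PUS, PUBS & polynomial & -- & --\\ \hline
\end{tabular}
\caption{Time bounds for post-unique planning, without polynomial factors. The
earlier bound in the first two rows is that of \citet{BJOS15} for restriction
P. The last column refers to computable savings.}
\label{tab:results}
\end{table}

The hard instances of the first row must have actions with many preconditions
and actions with many effects. If $q=\min\{m_p,m_e\}+1$, then
Theorem~\ref{th:main} gives the bound $O(q^2)^k$. Taking $\xi=m_p+1$ in
Theorem~\ref{th:pbs} shows that the polynomial dependence of the base on $m_p$
cannot be avoided, under the same assumption as in the table.

The number of actions also matters. If $\log m\le k^{\gamma}$ for a constant
$\gamma<1/2$, then Theorem~\ref{th:sqrt} gives the bound
$k^{(1/2+\gamma+o(1))k}$, whatever the numbers of preconditions and effects.
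For much larger $m$, the earlier bound $2^{O(k)}k^k$ can be the better one.

\section{Discussion}

The instances in Theorem~\ref{th:pbs} have exponentially many actions when
$\ell$ is fixed. That theorem thus says nothing about the case where $m$ is
polynomial in $k$, and we do not claim that the exponent $k/2$ is optimal
there. In that case the supports can be listed in time $2^{O(k\log\log k)}$,
which Proposition~\ref{pr:many} shows to be best possible up to the constant in
the exponent. Arranging the actions of a known support is then the expensive
step, and a faster method for it would combine directly with
Theorem~\ref{th:supports}.

Lemmas~\ref{lem:given} and~\ref{lem:query} use exponential space, while the
earlier search-tree algorithms need only space polynomial in $N$ and $k$. We do
not know whether all our bounds in $k$ can be reached in polynomial space.

Finally, Theorem~\ref{th:r} shows that tractability in $d$ does not require
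strict post-uniqueness, but its running time is much worse than that of
Theorem~\ref{th:main}. With two producers per value, a pair of actions no
longer determines the repairs that it needs, and a precondition is no longer a
conjunction of precedence constraints. It would be useful to know how much of
the speed-up survives in that setting.

\end{document}
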